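# The Regret of UCB1-Tuned via the Price of Suppression

Claude

*Autonomous unpublished manuscript*

## Abstract

Auer, Cesa-Bianchi and Fischer (2002) introduced UCB1-Tuned, found that it outperformed UCB1, and could not prove a regret bound for it. We determine its regret exponent on every bandit instance with rewards in $[0,1]$. The answer depends on one number $\kappa$, the information cost of the cheapest batch of fake records that suppresses the optimal arms. If $\kappa>1$, the expected regret is logarithmic, with an explicit leading constant. If $\kappa<1$, it has order $T^{1-\kappa}$, up to a factor $\ln^3T$. Polynomial regret occurs whenever the best arm is unique and noisy and the runner-up is close enough. It occurs on five of the seven benchmarks of the original paper. Nevertheless, $\kappa$ always exceeds $1/2$, and the worst-case regret with $K$ arms is $(\frac12+o(1))\sqrt{(K-1)T\ln T}$. The method extends to other variance-aware indices and identifies all parameters for which UCB-V has logarithmic regret.

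## 1 Introduction

Index policies are a standard way to trade off exploration against exploitation. UCB1-Tuned is among the most widely used. It is a common experimental baseline and was the selection rule of the Go program MoGo (Gelly et al., 2006). It scales the exploration bonus of each arm by an estimate of that arm's variance.

However, its use has rested on experiments. Auer et al. (2002) reported that they could not bound its regret. Garivier and Cappé (2011) found in simulations that it usually performs well but occasionally performs very badly. Guarantees for variance-aware exploration were proved for other algorithms, with larger bonuses (Audibert et al., 2009). To our knowledge, the regret of UCB1-Tuned itself has not been determined.

We approach this question through an attack. Zeng et al. (2025) show that a small batch of bounded fake records can keep a UCB learner away from an arm for exponentially many rounds. Our setting has no attacker, but the environment can produce the same records by chance. The probability of the batch is exponentially small in its size, and the resulting delay is exponentially long. Expected regret is decided by the ratio of the two exponents. This raises three questions: (i) which batch gives the smallest ratio, (ii) whether any other event causes more regret, and (iii) how small the ratio can be.

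### 1.1 Our Contributions

- We define the *price of suppression* $\kappa$ and prove that UCB1-Tuned has regret exponent $\max\{1-\kappa,0\}$ on every instance (Theorem 4.3).
- We show that logarithmic regret fails for every non-degenerate law of a unique best arm, once the gap is small. We also find the critical gap, about $0.17$, above which it never fails (Corollary 4.4).
- We prove finite-time guarantees and obtain the worst-case regret with its leading constant (Theorem 4.5).
- We extend the exponent formula to a class of mean–variance indices and characterize those with logarithmic regret on all instances (Theorem 4.7).

### 1.2 Related Work

Attacks that lower the empirical means of selected arms were studied by Jun et al. (2018) and Zuo (2024). Zeng et al. (2025) restrict the attacker to inserting valid records, and base their attacks on an exponential suppression lemma. Our Lemma 4.1 adapts that lemma. Their paper concerns the cost of attacks, rather than regret without an attacker.

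A second line studies insufficient exploration, using changes of measure in the tradition of Lai and Robbins (1985). Audibert et al. (2009) show that UCB-V can have polynomial regret when its constants are too small. Salomon et al. (2011) analyze the bonus $\sqrt{\rho\ln t/n}$ with $\rho<1/2$. In view of these results, the mere existence of a bad instance for UCB1-Tuned is not surprising. The closest work is by Fan and Glynn (2021). They express regret-tail exponents of KL-UCB, including misspecified versions, as infima of ratios of divergences. Our $\kappa$ is an analogue of their ratio. For other UCB rules, pathwise laws appear in Fan and Glynn (2022), and precise worst-case behavior appears in Kalvit and Zeevi (2021) and Han et al. (2024).

The new results here are upper and lower bounds with matching exponents for a variance-dependent index under arbitrary bounded rewards, together with uniform guarantees for UCB1-Tuned as originally defined.

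## 2 Preliminaries

### 2.1 Stochastic Bandits

There are $K\ge2$ arms. Arm $i$ has a law $\nu_i$ on $[0,1]$, with mean $\mu_i$ and variance $\sigma_i^2$. Its successive rewards are i.i.d. and independent of those of the other arms. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$.

We assume that some arm is suboptimal. Let $z$ be the largest suboptimal mean, fix an arm $r$ with this mean (the *runner-up*), and put $\Delta=\mu^*-z$. With $N_i(t)$ the number of pulls of arm $i$ in the first $t$ rounds, the expected regret is
$$R_T=\sum_i\Delta_i\,\mathbb E N_i(T).$$

For a law $Q$, write $m(Q)$ and $v(Q)$ for its mean and variance. Let $Q_{i,n}$ be the empirical law of the first $n$ rewards of arm $i$. We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its Bernoulli version.

**UCB1-Tuned.** Define
$$U_{i,n}(L)=m(Q_{i,n})+b\big(v(Q_{i,n}),L/n\big),\qquad b(v,x)=\sqrt{x\min\{\tfrac14,\;v+\sqrt{2x}\}}.\tag{1}$$
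The learner first pulls each arm once. After $t\ge K$ plays, it pulls an arm maximizing $U_{i,N_i(t)}(\ln t)$, breaking ties arbitrarily. Note that $b(v,x)\le\sqrt x/2$, with equality when $x\ge1/32$.

### 2.2 Previous Analyses and Limitations

Existing arguments leave three difficulties. *First*, the classical proof needs the probabilities of underestimating the best arm to be summable over time. For (1), they can be close to $t^{-1/2}$. *Second*, upper bounds for the bonus $\sqrt{\ln t/(4n)}$ do not transfer, because (1) can be much smaller. *Third*, large deviations of the mean alone do not describe (1), because an unusually small empirical variance also lowers the index.

## 3 New Instance Parameter: The Price of Suppression

Suppose an attacker supplies the first $n$ records of an arm, with empirical law $Q$. If $m(Q)+b(v(Q),x)\le y$, these records keep the index at or below $y$ until time $e^{nx}$. An arm with law $\nu$ produces similar records with probability roughly $e^{-n\mathrm{KL}(Q\|\nu)}$. Taking $n=\ln T/x$ suggests the following definition.

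**Definition 3.1.** A law $Q$ on $[0,1]$ and a number $x>0$ are *feasible for level $y$* if $m(Q)+b(v(Q),x)\le y$. The *price of suppression* is
$$\kappa(\nu,y)=\inf\Big\{\frac{\mathrm{KL}(Q\|\nu)}{x}:\ (Q,x)\text{ is feasible for }y\Big\},$$
with $\inf\emptyset=\infty$. The price of an instance is $\kappa=\sum_{j:\Delta_j=0}\kappa(\nu_j,z)$.

Define also the critical gap
$$\Delta^\star=\sup_{0\le q\le\mu\le1}\Big(\mu-q-\tfrac12\sqrt{\mathrm{kl}(q,\mu)}\Big).$$
Numerically, $\Delta^\star\approx0.17$. Our arguments use only $0.16<\Delta^\star<0.3$. The lower bound follows from $(q,\mu)=(0,0.8)$ and the upper bound from Pinsker's inequality.

**Lemma 3.2.** *For the bonus (1), let $\nu$ have mean $\mu>y\ge0$.*

*(a) $\kappa(\nu,y)\ge\frac12+\mu-y$.*

*(b) If $\nu$ has positive variance, then $\kappa(\nu,y)\to\frac12$ as $y\uparrow\mu$.*

*(c) If $\mu-y>\Delta^\star$, then $\kappa(\nu,y)>1$.*

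*(d) If $\nu$ is Bernoulli and $0\le q<y$, then $\kappa(\nu,y)\le\mathrm{kl}(q,\mu)/(4(y-q)^2)$.*

The proof is in Appendix A.1.

## 4 Regret Analysis

We first show that suppression causes regret. We then find the most likely way for it to occur and prove a matching upper bound.

### 4.1 The Suppression Lemma

Let $\mathcal E$ be the event that $U_{r,n}(\ln(n+1))>z$ for all $n\ge1$. It depends only on the runner-up's rewards and does not depend on $T$.

**Lemma 4.1 (Suppression).** *We have $\mathbb P(\mathcal E)>0$. On $\mathcal E$, if an optimal arm $j$ satisfies $U_{j,n}(\ln T)\le z$ for some $n$, then $N_j(T)\le n$.*

The proof is in Appendix A.2. The lemma requires no margin below $z$, which lets our lower bound avoid any loss in the exponent.

### 4.2 Warm-up: Injecting Zeros

The simplest injection uses the minimum reward, as the Simultaneous Injection attack of Zeng et al. does.

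**Theorem 4.2.** *Suppose $z>0$ and the unique optimal arm pays $0$ with probability $p>0$. Then $R_T=\Omega\big(T^{1-\ln(1/p)/(4z^2)}\big)$.*

*Proof.* Let $n=\lceil\ln T/(4z^2)\rceil$. The first $n$ rewards of the optimal arm are all zero with probability $p^n$, independently of $\mathcal E$. Its index at $L=\ln T$ is then at most $\sqrt{\ln T/(4n)}\le z$. Lemma 4.1 gives $R_T\ge\mathbb P(\mathcal E)\,p^n\Delta(T-n)$. ∎

For Bernoulli means $(0.9,0.8)$, this already gives $R_T=\Omega(T^{0.1})$.

### 4.3 Optimal Injection

Zeros are generally not the cheapest records, and they may be impossible under the true law. Optimizing the batch gives the exact exponent. For each suboptimal arm, let $x_i$ be the unique solution of $b(\sigma_i^2,x_i)=\Delta_i$, and put
$$C_\nu=\sum_{i:\Delta_i>0}\Delta_i/x_i.$$

**Theorem 4.3.** *On every instance, UCB1-Tuned satisfies $\sum_i\Delta_iN_i(T)/\ln T\to C_\nu$ almost surely. Moreover, there are instance-dependent constants $c,C>0$ such that, for all large $T$:*

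*(a) if $\kappa>1$, then $R_T=(1+o(1))\,C_\nu\ln T$;*

*(b) if $\kappa=1$, then $c\ln T\le R_T\le C\ln^4T$;*

*(c) if $\kappa<1$, then $c\,T^{1-\kappa}\le R_T\le C\,T^{1-\kappa}\ln^3T$.*

*Proof sketch.* The bonus is concave. A tangent plane therefore gives a quadratic function $f$ such that $\sum_{s\le n}f(X_s)\ge\ln T$ forces suppression. We inject records from an exponential tilt of the true law until this sum crosses $\ln T$. Genuine records make the same crossing with probability $\Omega(T^{-\kappa})$. Conversely, a well-sampled, accurately estimated suboptimal arm is pulled only when every optimal arm is suppressed to nearly level $z$. Appendix A.3 gives the full proof.

**Corollary 4.4.** *For UCB1-Tuned:*

1. *The regret is logarithmic if there are several optimal arms or if $\Delta>\Delta^\star$.*
2. *For every $0<\Delta<\Delta^\star$, some two-armed Bernoulli instance with gap $\Delta$ has polynomial regret.*
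3. *Fix any law of positive variance for a unique optimal arm. As $\Delta\downarrow0$, the regret exponent tends to $1/2$ from below, whatever the other laws are.*

*Proof.* Apply Theorem 4.3. Item 1 uses Lemma 3.2(a) and (c), item 2 uses (d) and the definition of $\Delta^\star$, and item 3 uses (a) and (b). ∎

### 4.4 Finite-Time and Worst-Case Guarantees

The bound $\kappa>1/2$ has a version that is uniform over instances.

**Theorem 4.5.** *For every instance and every $T\ge K$, UCB1-Tuned satisfies*
$$R_T\le\sum_{i:\Delta_i>0}\frac{\ln T+9}{\Delta_i}+116\sqrt T$$
*and, for an absolute constant $C$,*
$$R_T\le\tfrac12\sqrt{(K-1)T\ln T}+C\sqrt{KT}\,(\ln T)^{1/4}.$$
*For fixed $K$, the supremum of $R_T$ over all instances is $(\frac12+o(1))\sqrt{(K-1)T\ln T}$.*

The proof is in Appendix A.4. By Corollary 4.4, the term $\sqrt T$ in the first bound cannot be replaced by a smaller fixed power of $T$, even with an instance-dependent coefficient.

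### 4.5 Extension to Regular Bonuses

**Definition 4.6.** A continuous function $b:[0,\frac14]\times[0,\infty)\to[0,\infty)$ is a *regular bonus* if:

- $b(v,0)=0$, and $b$ is nondecreasing in $v$;
- $b(v,x)/\sqrt x$ is positive and nondecreasing in $x>0$;
- $b(v,x)\ge c_0\sqrt{vx}$ for some constant $c_0>0$.

This class contains (1), the bonuses $\sqrt{\rho x}$, and the UCB-V bonus $\sqrt{2\zeta vx}+3c\zeta x$, for all $\rho,\zeta,c>0$. The index policy, $\kappa$ and $C_\nu$ are defined as before.

**Theorem 4.7.** *For every regular bonus and every instance,*
$$\lim_{T\to\infty}\frac{\ln R_T}{\ln T}=\max\{1-\kappa,0\},$$
*and $R_T\sim C_\nu\ln T$ if $\kappa>1$. The regret is logarithmic on all instances if and only if*
$$m(\nu)\le m(Q)+b\big(v(Q),\mathrm{KL}(Q\|\nu)\big)\tag{2}$$
*for all laws $Q,\nu$ on $[0,1]$ with finite divergence. Otherwise it is polynomial on some two-armed instance.*

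Condition (2) says that the index dominates the empirical KL-UCB index of Cappé et al. (2013), taken with exploration function $\ln t$.

**Corollary 4.8.** *(a) Replace $\ln t$ by $\alpha\ln t$ in UCB1-Tuned, with $\alpha>0$. The supremum of the regret exponent over instances is $\max\{1-\alpha/2,0\}$. The regret is logarithmic on all instances exactly when $\alpha\ge2$.*

*(b) UCB-V has logarithmic regret on all instances exactly when $\zeta\ge1$ and $c\zeta\ge1/3$.*

Both results are proved in Appendix B.

**Remark 4.9.** The original choice $\alpha=1$ is the smallest that keeps every regret exponent at most $1/2$. For UCB-V, Audibert et al. (2009) prove logarithmic regret for $c=1$ and $\zeta>1$, and they identify small $\zeta$ and small $c\zeta$ as obstructions. Part (b) shows that there are no others, including on the boundary.

## 5 The Original Benchmarks

Auer et al. (2002) tested seven Bernoulli instances, each with a unique best arm. For these, $\kappa$ depends only on the two largest means. The entries below follow from Lemma 3.2 and Theorem 4.3; we ran no simulations.

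| Two largest means | Instances | Certificate | Price | Expected regret |
|---|---|---|---|---|
| $0.9,\ 0.6$ | 2 | $\Delta>\Delta^\star$ | $\kappa>1$ | $\Theta(\ln T)$ |
| $0.9,\ 0.8$ | 3 | $q=0.05$ | $\kappa\le1.995/2.25<0.89$ | $\Omega(T^{0.11})$ |
| $0.55,\ 0.45$ | 2 | $q=0.07$ | $\kappa\le0.531/0.5776<0.92$ | $\Omega(T^{0.08})$ |

Theorem 4.3 also suggests why experiments look favorable. On $(0.55,0.45)$, almost every run pulls the inferior arm $(25+o(1))\ln T$ times. This is about half of the Lai–Robbins benchmark of $49.8\ln T$. The polynomial expectation comes from rare runs.

## 6 Concluding Remarks

The regret exponent of UCB1-Tuned is set by the most likely fake-data attack that its own environment can imitate. This attack rules out a general logarithmic guarantee, but it is never likely enough to raise the exponent to $1/2$.

Some finer questions remain. Our bounds leave a factor $\ln^3T$ when $\kappa\le1$, so they do not decide whether the regret is exactly logarithmic at $\kappa=1$. The worst-case constant is established for fixed $K$. Finally, when $1-\kappa$ is small, the polynomial term may dominate only at very long horizons.

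## References

- J.-Y. Audibert, R. Munos, C. Szepesvári (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science* 410.
- P. Auer, N. Cesa-Bianchi, P. Fischer (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.
- O. Cappé, A. Garivier, O.-A. Maillard, R. Munos, G. Stoltz (2013). Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Annals of Statistics* 41.
- I. Csiszár (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability* 12.
- L. Fan, P. Glynn (2021). The fragility of optimized bandit algorithms. arXiv:2109.13595.
- L. Fan, P. Glynn (2022). The typical behavior of bandit algorithms. arXiv:2210.05660.
- X. Fan, I. Grama, Q. Liu (2015). Exponential inequalities for martingales with applications. *Electronic Journal of Probability* 20.
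- A. Garivier, O. Cappé (2011). The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*.
- S. Gelly, Y. Wang, R. Munos, O. Teytaud (2006). Modification of UCT with patterns in Monte-Carlo Go. INRIA research report.
- Q. Han, K. Khamaru, C.-H. Zhang (2024). UCB algorithms for multi-armed bandits: Precise regret and adaptive inference. arXiv:2412.06126.
- S. Howard, A. Ramdas, J. McAuliffe, J. Sekhon (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics* 49.
- K.-S. Jun, L. Li, Y. Ma, X. Zhu (2018). Adversarial attacks on stochastic bandits. *NeurIPS*.
- A. Kalvit, A. Zeevi (2021). A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*.
- T. L. Lai, H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6.
- A. Salomon, J.-Y. Audibert, I. El Alaoui (2011). Regret lower bounds and extended upper confidence bounds policies in stochastic multi-armed bandit problem. arXiv:1112.3827.
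- Q. Zeng, E. He, R. Hoffmann, X. Wang, J. Zuo (2025). Practical adversarial attacks on stochastic bandits via fake data injection. arXiv:2505.21938.
- S. Zuo (2024). Near optimal adversarial attacks on stochastic bandits and defenses with smoothed responses. *AISTATS*.

# Appendix

We use Hoeffding's lemma and inequality, together with four standard facts. Here $X_1,X_2,\ldots$ are i.i.d. from $\nu$, $Q_n$ is the empirical law of the first $n$, and $g$ is bounded.

- **(F1)** $\mathrm{KL}(Q\|\nu)\ge\mathbb E_Qg-\ln\mathbb E_\nu e^g$ (Donsker–Varadhan).
- **(F2)** $\mathrm{KL}(Q\|\nu)\ge\mathrm{kl}(m(Q),m(\nu))\ge2(m(Q)-m(\nu))^2$ (data processing and Pinsker).
- **(F3)** If $\mathbb E_\nu e^g\le1$, then $\mathbb P(\exists n:\sum_{s\le n}g(X_s)\ge a)\le e^{-a}$ (Ville).
- **(F4)** If $\mathcal C$ is a weakly closed convex set of laws on $[0,1]$, then $\mathbb P(Q_n\in\mathcal C)\le\exp(-n\inf_{Q\in\mathcal C}\mathrm{KL}(Q\|\nu))$ (Csiszár, 1984).

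Put $\psi(\lambda)=\lambda^2/(2(1-\lambda))$. For $0<\lambda<1$ and $\xi\ge-1$,
$$\exp\big(\lambda\xi-\psi(\lambda)\xi^2\big)\le1+\lambda\xi.\tag{3}$$
Indeed, the function $\ln(1+u)-u+u^2/(2(1-\lambda))$ vanishes at $0$, and its derivative has the sign of $u$ for $u>-\lambda$. Inequalities of this form underlie empirical Bernstein martingales (Fan et al., 2015; Howard et al., 2021).

## A Proofs for UCB1-Tuned

### A.1 Bounds on the price

**Lemma A.1.** *Let $\nu$ have mean $\mu$, and let $y=\mu-\varepsilon\ge0$ with $\varepsilon>0$. Define*
$$g_\lambda(X)=\lambda(\mu-X)-\lambda^2/8\qquad(\lambda>0),$$
$$h_\lambda(X)=\lambda(\mu-X)-\psi(\lambda)(y-X)^2\qquad(0<\lambda\le\tfrac12).$$
*Then $\mathbb E_\nu e^{g_\lambda}\le1$ and $\mathbb E_\nu e^{h_\lambda}\le1$.*

*Let $(Q,x)$ be feasible for $y$, and write $b=b(v(Q),x)$ and $\lambda^*=x/b$. Then $4b\le\lambda^*\le4$. For each $s\in(0,1]$, one of $g_{s\lambda^*}$ and $h_{s\lambda^*}$ is defined and has $Q$-mean at least*
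$$x\,(s-s^2/2+s\varepsilon/b).$$

*Proof.* Hoeffding's lemma gives the claim for $g_\lambda$. By (3), $\mathbb E_\nu e^{h_\lambda}\le e^{\lambda\varepsilon}(1-\lambda\varepsilon)\le1$.

Write $v=v(Q)$, $w=\min\{\frac14,v+\sqrt{2x}\}$, $d=y-m(Q)$ and $\lambda=s\lambda^*$. Then $b\le d\le1$, $b^2=xw$, and $\lambda^*=b/w\ge4b$. The required lower bound equals $\lambda(\varepsilon+b)-\lambda^2w/2$.

If $w=\frac14$, then $\lambda^*=4b\le4$. Also $\mathbb E_Qg_\lambda=\lambda(\varepsilon+d)-\lambda^2w/2$, which suffices.

Otherwise $w=v+\sqrt{2x}$ and $x<1/32$. Thus $(\lambda^*)^2=x/w\le\sqrt{x/2}<1/8$, so $h_\lambda$ is defined. We have
$$\mathbb E_Qh_\lambda=\lambda(\varepsilon+d)-\psi(\lambda)(v+d^2).$$
This is nondecreasing in $d\in[0,1]$ because $2\psi(\lambda)\le\lambda$, so we may replace $d$ by $b$. Since $b+b^2\le2b\le\sqrt x$,
$$v+b^2\le w-b=(1-\lambda^*)w\le(1-\lambda)w.$$
Hence $\psi(\lambda)(v+b^2)\le\lambda^2w/2$, as required. ∎

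*Proof of Lemma 3.2.* (a) Take $s=1$ in Lemma A.1. Fact (F1) and $b\le1$ give $\mathrm{KL}(Q\|\nu)\ge x(\frac12+\varepsilon)$ for every feasible pair.

(b) Let $\sigma^2=v(\nu)$, and let $Q^{(s)}$ have density $1-s(X-\mu)$ with respect to $\nu$. As $s\downarrow0$,
$$m(Q^{(s)})=\mu-s\sigma^2,\qquad v(Q^{(s)})\to\sigma^2,\qquad\mathrm{KL}(Q^{(s)}\|\nu)\sim s^2\sigma^2/2.\tag{4}$$
Put $s=\sqrt{\mu-y}$ and choose $x$ with $b(v(Q^{(s)}),x)=s\sigma^2-s^2$. This pair is feasible. As $s\to0$ we have $x\to0$, so the minimum in (1) tends to $\sigma^2$, and $x\sim s^2\sigma^2$. The ratio therefore tends to $1/2$. Part (a) gives the matching lower bound.

(c) Suppose $\kappa(\nu,y)\le1$. For small $\eta>0$, choose a feasible pair with $\mathrm{KL}(Q\|\nu)\le(1+\eta)x$. If $x<1/32$, then (F2) gives $\mu-y\le\sqrt{1+\eta}/8<\Delta^\star$. Otherwise $b=\sqrt x/2\le1$, and (F2) gives
$$\mu-m(Q)\le\Delta^\star+\tfrac12\sqrt{\mathrm{kl}(m(Q),\mu)}\le\Delta^\star+\sqrt{1+\eta}\,b.$$
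Hence $\mu-y\le\mu-m(Q)-b\le\Delta^\star+\eta$. Letting $\eta\to0$ gives $\mu-y\le\Delta^\star$.

(d) The pair $Q=\mathrm{Bernoulli}(q)$, $x=4(y-q)^2$ is feasible. ∎

### A.2 Proof of the suppression lemma

This proof applies to every regular bonus.

If $\sigma_r=0$, then $\mathcal E$ holds almost surely, because the bonus is positive. Suppose $\sigma_r>0$. Almost surely, the bonus in $U_{r,n}(\ln(n+1))$ is eventually at least a constant times $\sqrt{\ln n/n}$. By the law of the iterated logarithm, the inequality defining $\mathcal E$ therefore holds for all large $n$.

Together with the central limit theorem, this gives an $n_0$ for which the event
$$\{m(Q_{r,n_0})\ge z\}\cap\{U_{r,n}(\ln(n+1))>z\text{ for all }n\ge n_0\}$$
has positive probability. This event is invariant under permutations of the first $n_0$ rewards. So with positive probability it holds and those rewards are in nonincreasing order. In that case $m(Q_{r,n})\ge z$ for every $n\le n_0$, and $\mathcal E$ holds.

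For the second claim, consider a decision made after $t<T$ plays with $N_j(t)=n$. The index of arm $j$ is at most $U_{j,n}(\ln T)\le z$. Since $t\ge N_r(t)+1$, the index of arm $r$ exceeds $z$ on $\mathcal E$. Thus arm $j$ is not pulled. ∎

### A.3 Proof of Theorem 4.3

Steps 1–4 apply to every regular bonus. Such a bonus is strictly increasing and unbounded in $x$. Fix $\bar x$ with $b(0,\bar x)\ge1$. Every pair feasible for a level below $1$ has $x\le\bar x$.

**Step 1: the almost sure limit.** For each $T$, some arm has at least $T/K$ pulls. Its last pull up to round $T$ occurs at a time tending to infinity, and its index at that time is bounded. An arm pulled only finitely often would have an index tending to infinity, which is a contradiction. So every arm is pulled infinitely often, and all empirical means and variances converge almost surely.

At the last pull of a suboptimal arm $i$ up to round $T$, its index is at least the empirical mean of an optimal arm. Hence
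$$b\Big(\sigma_i^2+o(1),\frac{\ln T}{N_i(T)-1}\Big)\ge\Delta_i-o(1),$$
which gives $\limsup N_i(T)/\ln T\le1/x_i$.

Consequently, for large $T$, some optimal arm has at least $T/(2K)$ pulls. Its last pull follows $t\ge T/(2K)-1$ plays, and its index then is $\mu^*+o(1)$. Comparing with arm $i$ at that time gives
$$b\big(\sigma_i^2+o(1),\ln t/N_i(T)\big)\le\Delta_i+o(1).$$
Since $\ln t\sim\ln T$, we conclude that $N_i(T)/\ln T\to1/x_i$. Fatou's lemma also gives $\liminf R_T/\ln T\ge C_\nu$.

**Step 2: stability of the price.** Let $\nu$ be the law of an optimal arm. By (F2), $\kappa(\nu,z)\ge2\Delta^2/\bar x>0$. Fix a finite $k$ with $0<k\le\kappa(\nu,z)$, and put $x_0=\Delta^2/(2k)$ and $b_0=b(0,x_0)>0$. We claim that
$$\kappa(\nu,z+\varepsilon)\ge k-2k\varepsilon/b_0\qquad\text{for }0<\varepsilon<\min\{\Delta/2,b_0\}.\tag{5}$$

It suffices to consider a pair $(Q,x)$ feasible for $z+\varepsilon$ with ratio below $k$. By (F2), $x\ge x_0$, so $b(v(Q),x)\ge b_0$. For $x'=(1-\varepsilon/b_0)^2x$, regularity gives
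$$b(v(Q),x')\le(1-\varepsilon/b_0)\,b(v(Q),x)\le b(v(Q),x)-\varepsilon.$$
Thus $(Q,x')$ is feasible for $z$, and $\mathrm{KL}(Q\|\nu)\ge kx'$. This proves (5).

**Step 3: the probability of suppression.** For this optimal arm $j$, define
$$p_j(L,y)=\mathbb P\big(\exists n\ge1:\ U_{j,n}(L)\le y\big).$$
Take $y=z+\varepsilon$. By Hoeffding's inequality, sample sizes $n>L/x_0$ contribute at most $\sum_{n>L/x_0}e^{-n\Delta^2/2}\le Ce^{-kL}$. Every other contributing $n$ has $L/n\in[x_0,\bar x]$.

Cover $[0,1]^2$ by $J^2$ closed squares of side $1/J$. The laws whose first two moments lie in a given square form a weakly closed convex set. Within this set, means differ by at most $1/J$ and variances by at most $3/J$. Their indices at any common $x\in[x_0,\bar x]$ therefore differ by at most some $\omega_J$, where $\omega_J\to0$ by uniform continuity. For the bonus (1), which is Lipschitz on this range, $\omega_J=O(1/J)$.

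If such a set contains a law feasible for $z+\varepsilon$ at $x=L/n$, then all its laws are feasible for $z+\varepsilon+\omega_J$. By (F4), it contains $Q_{j,n}$ with probability at most $\exp(-L\kappa(\nu,z+\varepsilon+\omega_J))$. Summing over $n$ and the squares, and applying (5), gives
$$p_j(L,z+\varepsilon)\le C(1+L)J^2\exp\big(-(k-C(\varepsilon+\omega_J))L\big)\tag{6}$$
whenever $\varepsilon+\omega_J$ is small enough. The constant $C$ does not depend on $L$, $J$ or $\varepsilon$.

**Step 4: the regret upper bound.** Define $x(\varepsilon)$ by $b(\frac14,x(\varepsilon))=\varepsilon/2$. Suppose a suboptimal arm $i$ is pulled by round $T$ with $n\ge\ln T/x(\varepsilon)$ previous samples. Then either $m(Q_{i,n})>\mu_i+\varepsilon/2$, or its index is at most $z+\varepsilon$. In the latter case every optimal arm also has index at most $z+\varepsilon$. Hoeffding's inequality and independence between arms give
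$$\mathbb E\Big(N_i(T)-1-\frac{\ln T}{x(\varepsilon)}\Big)^+\le\frac2{\varepsilon^2}+\sum_{t=2}^T\ \prod_{j:\Delta_j=0}p_j(\ln t,z+\varepsilon).\tag{7}$$

For any finite $a<\kappa$, inequality (6), with a fixed small $\varepsilon$ and a fixed large $J$, bounds the product by $O(t^{-a})$. Hence
$$\limsup_T\frac{\ln R_T}{\ln T}\le\max\{1-\kappa,0\}.\tag{8}$$

If $\kappa>1$, choose $a>1$, so that the right side of (7) is bounded. Step 1 and bounded convergence then give $\mathbb EN_i(T)/\ln T\to1/x_i$. This proves (a).

**Step 5: sharper upper bounds for (1).** Let $\kappa\le1$. By Lemma 3.2(a), the optimal arm is unique. Take $k=\kappa$, $\varepsilon=1/\ln T$ and $J=\lceil\ln T\rceil$. Then (6) gives
$$p_j(\ln t,z+\varepsilon)\le Ct^{-\kappa}\ln^3T\qquad(2\le t\le T).$$
Since $x(\varepsilon)=\varepsilon^2$, inequality (7) gives the upper bounds in (b) and (c). Step 1 gives the lower bound in (b).

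**Step 6: optimal injection.** Let $\kappa<1$, let $\nu$ be the law of the unique optimal arm $j$, and let $L=\ln T\ge1$. Choose $(Q,x_*)$ feasible for $z$ with
$$\mathrm{KL}(Q\|\nu)\le(\kappa+1/L)x_*.$$
Write $m_*=m(Q)$ and $v_*=v(Q)$. By (F2) and feasibility, $\Delta^2\le x_*\le4$.

The bonus is the minimum of $\sqrt x/2$ and $\sqrt{x(v+\sqrt{2x})}$. Both are concave, the second as a geometric mean of nonnegative concave functions. The tangent plane of a branch that is active at $(v_*,x_*)$ gives
$$b(v,x)\le b(v_*,x_*)+A(v-v_*)+B(x-x_*).$$
By compactness, $A\ge0$ is bounded above and $B>0$ is bounded away from zero, uniformly in $T$. Define
$$f(X)=x_*+\frac{m_*-X-A\big((X-m_*)^2-v_*\big)}{B},\qquad S_n=\sum_{s\le n}f(X_s),$$
where $X_s$ are the rewards of arm $j$. Then $\mathbb E_Qf=x_*$, and $|f|\le F$ for a constant $F$ independent of $T$.

The empirical variance is at most $\frac1n\sum_{s\le n}(X_s-m_*)^2$. Therefore
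$$U_{j,n}(L)\le m_*+b(v_*,x_*)+B(L-S_n)/n.$$
At the stopping time $\tau=\min\{n:S_n\ge L\}$, we thus have $U_{j,\tau}(L)\le z$.

We bound the probability of an early crossing by the classical Cramér–Lundberg change of measure. Put $\gamma=\kappa+2/L\le3$ and $\Lambda=\ln\mathbb E_\nu e^{\gamma f}$. Fact (F1) gives $\Lambda\ge x_*/L\ge\Delta^2/L$.

Under $\mathbb P'$, let the records be i.i.d. from $\nu'=e^{\gamma f-\Lambda}\nu$. Since $\gamma\mathbb E'f-\Lambda=\mathrm{KL}(\nu'\|\nu)\ge0$, their drift is $\mathbb E'f\ge\Delta^2/(3L)$. Wald's identity and Markov's inequality give $\mathbb P'(\tau\le\bar n)\ge\frac12$ for $\bar n=6L(L+F)/\Delta^2$. Since $S_\tau\le L+F$ and $\Lambda\ge0$,
$$\mathbb P(\tau\le\bar n)=\mathbb E'\big[e^{-\gamma S_\tau+\tau\Lambda}\mathbf 1\{\tau\le\bar n\}\big]\ge\tfrac12e^{-2-3F}\,T^{-\kappa}.$$

This event is independent of $\mathcal E$. Lemma 4.1 yields
$$R_T\ge\mathbb P(\mathcal E)\,\mathbb P(\tau\le\bar n)\,\Delta(T-\bar n)\ge c\,T^{1-\kappa}$$
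for large $T$. ∎

### A.4 Proof of Theorem 4.5

Fix an optimal arm $j$ and define $Z_t=\big(\mu^*-\inf_nU_{j,n}(\ln t)\big)^+$.

**Lemma A.2.** *For $t\ge2$, $\mathbb EZ_t\le12/\sqrt{t\ln t}$. Consequently $\sum_{t=2}^T\mathbb EZ_t\le29\sqrt T$.*

*Proof.* Put $L=\ln t$, $\theta=1/(2\sqrt L)$ and $\rho=1-\theta>0.39$. If $Z_t>\varepsilon$, then some pair $(Q_{j,n},L/n)$ is feasible for $\mu^*-\varepsilon$.

In the notation of Lemma A.1, choose the integer $k\ge0$ with $4\rho^{k+1}<\lambda^*\le4\rho^k$, and set $\lambda=4\rho^{k+1}$. Then $s=\lambda/\lambda^*\in[\rho,1)$ and $b\le\rho^k$. The sum of $g_\lambda$ or of $h_\lambda$ over the first $n$ rewards is therefore at least
$$(1-\theta^2)L/2+\varepsilon L\rho^{1-k}.$$
Applying (F3) to both functions for each $k$ gives
$$\mathbb P(Z_t>\varepsilon)\le2e^{1/8}t^{-1/2}\sum_{k\ge0}\exp(-\varepsilon L\rho^{1-k}).$$
Integrating over $\varepsilon>0$ yields
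$$\mathbb EZ_t\le\frac{2e^{1/8}}{\rho\,\theta L\sqrt t}\le\frac{12}{\sqrt{tL}}.$$
The sum over $t$ is at most $24\sqrt{T/\ln2}\le29\sqrt T$. ∎

**Upper bounds.** Now put $L=\ln T$. Suppose a suboptimal arm $i$ is pulled after $t\ge K$ plays, with $n$ previous samples. Let $Y_t=(m(Q_{i,n})-\mu_i)^+$, and set $Y_t=0$ at all other times. Comparing the indices of arms $i$ and $j$ gives
$$\Delta_i\le Z_t+Y_t+\sqrt{L/(4n)}.$$
Fix $\eta\in(0,\frac12]$. Call the pull *early* if $\sqrt{L/(4n)}>(1-\eta)\Delta_i$, and *late* otherwise. The number $E_i$ of early pulls is at most $L/(4(1-\eta)^2\Delta_i^2)$. Every late pull has $\eta\Delta_i\le Z_t+Y_t$.

For the first bound, take $\eta=\frac12$.

- The initial and early pulls of arm $i$ cost at most $(L+1)/\Delta_i$.
- Its late pulls with $Y_t\ge\Delta_i/4$ cost at most $\Delta_i\sum_{n\ge1}e^{-n\Delta_i^2/8}\le8/\Delta_i$ in expectation.
- Every other late pull costs at most $4Z_t$. By Lemma A.2, these cost at most $116\sqrt T$ in expectation over all arms together.

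For the second bound, note that $\Delta_iE_i\le\sqrt{LE_i}/(2(1-\eta))$. By Cauchy–Schwarz, early pulls cost at most $(\frac12+\eta)\sqrt{(K-1)TL}$. For $a=\sqrt{K/(2T)}$, Hoeffding's inequality gives
$$\mathbb E\sum_tY_t\le aT+K\int_a^\infty\sum_{n\ge1}e^{-2nu^2}\,du\le aT+\frac K{2a}=\sqrt{2KT}.$$
Thus
$$R_T\le K+(\tfrac12+\eta)\sqrt{(K-1)TL}+\frac{29\sqrt T+\sqrt{2KT}}{\eta}.$$
Take $\eta=\min\{\frac12,L^{-1/4}\}$ and use $K\le\sqrt{KT}$.

**Lower bound.** Fix $K$ and $\eta\in(0,1)$, and let
$$\Delta=(1-\eta)\sqrt{(K-1)L/(4T)}.$$
Arm $1$ always pays $\frac12+\Delta$, and the other arms are Bernoulli$(\frac12)$. By the law of the iterated logarithm, with probability tending to one,
$$|m(Q_{i,n})-\tfrac12|\le L^{1/4}/\sqrt n\qquad\text{for all }i\ge2,\ n\le T.$$
On this event, $v(Q_{i,n})=\frac14-(m(Q_{i,n})-\frac12)^2\ge\frac14-L^{1/4}/\sqrt n$.

Consider any time $t<T$ with $N_1(t)\ge\eta T$, so that $\ln t\sim L$. The index of arm $1$ is at most
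$$\tfrac12+\Delta+2^{1/4}\big(L/(\eta T)\big)^{3/4}=\tfrac12+\Delta+o\big(\sqrt{L/T}\big).$$
Some other arm has $n\le T/(K-1)$ samples. For large $T$, the minimum in its bonus equals $\frac14$, so its index is at least
$$\frac12+\frac{\frac12\sqrt{\ln t}-L^{1/4}}{\sqrt n}\ge\frac12+(1-o(1))\frac{\Delta}{1-\eta}.$$
This exceeds the index of arm $1$. Hence $N_1(T)\le\eta T+1$ with probability tending to one, and
$$R_T\ge(1-o(1))(1-\eta)^2\,\tfrac12\sqrt{(K-1)TL}.$$
Letting $\eta\to0$ completes the proof. ∎

## B Proofs for Regular Bonuses

*Proof of Theorem 4.7.* Steps 1–4 of Appendix A.3 give (8), a logarithmic lower bound, and the case $\kappa>1$. It remains to prove the lower bound on the exponent when $\kappa<1$, and the criterion (2).

Fix $\eta>0$. For each optimal arm $j$, choose $(Q,x)$ feasible for $z$ with ratio at most $\kappa(\nu_j,z)+\eta$. Let $n=\lceil(1+\eta)\ln T/x\rceil$ and $A_j=\{U_{j,n}(\ln T)\le z\}$.

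If the records are drawn from $Q$, this index converges in probability to $m(Q)+b(v(Q),x/(1+\eta))<z$. Thus $Q^{\otimes n}(A_j)\to1$. Data processing gives
$$n\,\mathrm{KL}(Q\|\nu_j)\ge Q^{\otimes n}(A_j)\ln\frac1{\mathbb P(A_j)}-\ln2,$$
so
$$\mathbb P(A_j)\ge T^{-(1+\eta)(\kappa(\nu_j,z)+\eta)-o(1)}.$$
The events $A_j$ and $\mathcal E$ are independent. On their intersection, Lemma 4.1 limits the optimal arms to $O(\ln T)$ pulls in total. Letting $\eta\to0$ gives $R_T\ge T^{1-\kappa-o(1)}$.

Suppose (2) holds. Let $\nu$ be the law of an optimal arm, and let $(Q,x)$ be feasible for $z$ with $D=\mathrm{KL}(Q\|\nu)<\infty$. Then $x\le\bar x$ and
$$b(v(Q),D)\ge b(v(Q),x)+\Delta.$$
By uniform continuity of $b$ on $[0,\frac14]\times[0,\bar x+1]$, we have $D\ge x+\delta$ for some $\delta>0$ depending only on $b$ and $\Delta$. Hence $\kappa\ge1+\delta/\bar x>1$, and the regret is logarithmic.

Suppose instead that (2) fails for some $Q$ and $\nu$. By continuity, there is an $x>\mathrm{KL}(Q\|\nu)$ with $z:=m(Q)+b(v(Q),x)<m(\nu)$. The instance consisting of $\nu$ and a point mass at $z$ has $\kappa<1$, so its regret is polynomial. ∎

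*Proof of Corollary 4.8.* (a) The bonus $b(v,\alpha x)$ is regular, and its price is $\alpha$ times the price for (1). Apply Theorem 4.7 with Lemma 3.2(a) and (b).

(b) Write $d=m(\nu)-m(Q)$, $v=v(Q)$ and $D=\mathrm{KL}(Q\|\nu)$. Applying (3) with $\xi=m(Q)-X$, and then (F1), gives $D\ge\lambda d-\psi(\lambda)v$ for $0<\lambda<1$. Therefore
$$d\le\inf_{0<\lambda<1}\Big(D+D\,\frac{1-\lambda}{\lambda}+\frac v2\,\frac{\lambda}{1-\lambda}\Big)=D+\sqrt{2vD}.$$
So (2) holds when $\zeta\ge1$ and $3c\zeta\ge1$.

If $\zeta<1$, the laws in (4) have $d=s\sigma^2$ and $b(v,D)\sim\sqrt\zeta\,s\sigma^2$. They violate (2) for small $s$.

If $3c\zeta<1$, take $Q$ to be a point mass at $0$ and $\nu=\mathrm{Bernoulli}(p)$. Then $d=p$ and $b(0,D)\sim3c\zeta p$, which violates (2) for small $p$. ∎
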